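# The Exact Detection Boundary for Testing Sparsity Assumptions in Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If a linear Bayesian network has maximum in-degree at most $k$, the largest eigenvalue $\lambda_1$ of its normalized inverse covariance matrix is at most $k+1$. Duttweiler, Thurston and Almudevar (2023b) used this to test the case $k=1$, relying on a normal limit for fixed dimension and distinct eigenvalues. We give an explicit test for every $k$ whose level holds for all Gaussian networks on $p$ variables and all sample sizes $n>p$. We then determine how large $\lambda_1$ must be for a violation to be detectable. When $p\to\infty$, $\limsup p/n<1$ and $k=o(p/\log p)$, the boundary is

$$\lambda_1=k+1+y+\sqrt{y(y+k+1)},\qquad y=\frac{p}{n-p}.$$

Above it, the power of our test tends to one uniformly. Below it, no valid test of $\lambda_1\le k+1$ has limiting worst-case power above its level, and no test of the in-degree assumption itself is uniformly consistent.

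## 1 Introduction

A Bayesian network (BN) describes the dependence among $p$ variables through a directed acyclic graph (DAG). Learning this graph is much easier when each vertex has few parents. With at most one parent per vertex, for example, the algorithm of Chow and Liu (1968) runs in polynomial time. It is therefore useful to check such an assumption before fitting a graph.

Duttweiler, Thurston and Almudevar (2023b) proposed a check based on the largest eigenvalue $\lambda_1$ of the normalized inverse covariance matrix. They test $\lambda_1\le2$ with a shrunken, bias-corrected estimate, calibrated by a central limit theorem for fixed $p$. This leaves two questions open. Can the level be guaranteed when $n$ is not much larger than $p$? And which violations can be detected at a given sample size?

We answer both for Gaussian networks and for general in-degree bounds. Our test has a finite-sample level guarantee with no condition on eigenvalue gaps, edge weights or conditioning. It attains the optimal separation between null and alternative, including the constant, both when $p$ is proportional to $n$ and when $p$ grows more slowly. The separation needed for consistency cannot be reduced even by a test that is told the null network exactly. To our knowledge, neither the constant nor the rate was previously known for this problem.

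Section 2 gives definitions and reviews earlier work. Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the guarantees for the tests. Appendix B proves the lower bounds.

## 2 Background

This section fixes notation, describes the closest results, and collects the standard facts used later.

### 2.1 Linear Bayesian Networks

**Definition 1.** Let $G$ be a DAG on $p$ vertices with weighted adjacency matrix $A$. A random vector $X$ with mean $\mu$ is a *Gaussian linear BN* with respect to $G$ if $X-\mu=A^T(X-\mu)+e$, where $e$ has independent centered normal entries with positive variances. The *maximum in-degree* of $G$ is denoted $\nabla_G$.

Every nonsingular normal vector has this form for some DAG, as one sees by regressing each coordinate on its predecessors.

**Definition 2.** Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ nonsingular and $n>p\ge2$. Put $P=\Sigma^{-1}$, and let $P_d=\mathrm{dg}(P)$ be its diagonal part. The *normalized inverse covariance matrix* is $\Omega=P_d^{-1/2}PP_d^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let

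$$S=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^T.$$

Replacing $\Sigma$ by $S/n$ defines $\hat P$, $\hat\Omega$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. Throughout,

$$\nu=n-p,\qquad y=p/\nu,\qquad \Delta(t)=y+\sqrt{y(y+t)}.$$

Since $\mathrm{tr}\,\Omega=p$, we always have $\lambda_1\ge1$. The next bound follows from Theorem 1 and Lemma A.1.3 of Duttweiler et al. (2023a).

**Lemma 1** (Duttweiler et al., 2023a). *For a linear BN, $\lambda_1\le\nabla_G+1$.*

### 2.2 Eigenvalue Tests and Sparsity Tests

Theorem 4 of Duttweiler et al. (2023b) states that $\sqrt n(\hat\lambda-\lambda)$ is asymptotically normal for Gaussian data, fixed $p$ and distinct eigenvalues. It does not cover a repeated top eigenvalue, which already occurs for a forest with two identical components, or a growing dimension.

In high dimensions, more is known about covariance matrices. Baik et al. (2005) found the threshold at which a spike separates from the bulk of the spectrum. Below it, Onatski et al. (2014) derived the Gaussian limit of the log-likelihood ratio against a spherical null; see also Banerjee and Ma (2018) and Perry et al. (2018). Dobriban (2017) treats a specified non-spherical bulk. Dörnemann and Lopes (2025) give an asymptotic test of whether the top covariance eigenvalue is subcritical, and a confidence bound in the subcritical case. Choi et al. (2017) obtain exact conditional inference for singular values in a signal-plus-noise model. In our problem the whole null spectrum is unknown, and so is the diagonal normalization.

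Other sparsity tests measure separation differently. Arora et al. (2023) test the in-degree of binary networks in total variation. Neykov et al. (2019) test graph properties of sparse undirected models under a minimum edge strength. We measure separation by $\lambda_1$, the parameter tested by Duttweiler et al. (2023b).

### 2.3 Some Distribution Theory

**Lemma 2** (Muirhead, 1982, Section 3.2). *The density of $S$ on the positive definite matrices is proportional to $\det(S)^{\nu/2-1}e^{-\mathrm{tr}(PS)/2}$, and $P_{ii}/(S^{-1})_{ii}\sim\chi^2_\nu$. The eigenvalues of $S$, listed in uniformly random order, have density*

$$f(s)\propto\prod_i s_i^{\nu/2-1}\prod_{i<j}|s_i-s_j|\int\exp\Big(-\frac12\sum_i s_i\,o_i^TPo_i\Big)\,dO$$

*on $(0,\infty)^p$, where $O=(o_1,\dots,o_p)$ has Haar measure on the orthogonal group.*

**Lemma 3** (Laurent and Massart, 2000). *For $t>0$, each of the events $\chi^2_m\le m-2\sqrt{mt}$ and $\chi^2_m\ge m+2\sqrt{mt}+2t$ has probability at most $e^{-t}$.*

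**Lemma 4** (Eaton, 1989, Chapter 7). *If $q\ge2r$, the upper left $r\times r$ block $R$ of a Haar orthogonal $q\times q$ matrix has density proportional to $\det(I-R^TR)^{(q-2r-1)/2}$ on $\{\|R\|<1\}$.*

Here $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the unscaled Frobenius norm.

## 3 Main Results

Section 3.1 gives the test and the main theorem. Section 3.2 states the finite-sample bounds behind it, Section 3.3 describes the lower bound, and Section 3.4 treats fixed dimension.

### 3.1 The Hypothesis Test

Let $k\ge1$ be an integer and put $L=k+1$. We test

$$H_0:\lambda_1\le L\qquad\text{against}\qquad H_A:\lambda_1>L.$$

By Lemma 1, a valid test of $H_0$ is also a valid test of $\nabla_G\le k$.

Fix $\alpha\in(0,1)$. Let $a$ and $b$ be the $\alpha/(4p)$ and $1-\alpha/(4p)$ quantiles of $\chi^2_\nu/\nu$, and put

$$\delta=\sqrt{\frac{\log(4p/\alpha)}{\nu}},\qquad \hat d_j=\frac{a\hat\lambda_1}{b\hat\lambda_j}-1,\qquad g_\eta(d)=\frac1{\max\{d-\eta,\ \eta/3\}}.$$

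The test statistic is

$$\underline\lambda=\max\Bigg\{1,\ \frac{\hat\lambda_1}{b}\max_{\eta\in\{4\delta,8\delta,12\delta,\dots\}}\Big[1-\delta-\frac\eta3-\frac2\nu\sum_{j=2}^pg_\eta(\hat d_j)\Big]\Bigg\}.\tag{1}$$

The test $\varphi^*$ rejects when $\underline\lambda>L$. Only $\eta<3$ can make the bracket positive, so (1) needs just the eigenvalues of $\hat\Omega$ and a finite search.

For any test $\varphi$, possibly randomized, define the worst-case power

$$\mathrm{Pow}(\varphi,t)=\inf\big\{\mathrm E_{\mu,\Sigma}[\varphi]:\ \lambda_1\ge L+t\,\Delta(L)\big\}.$$

Limits are taken along any sequence of triples $(n,p,k)$ with

$$p\to\infty,\qquad\limsup p/n<1,\qquad k\log p=o(p).\tag{2}$$

**Theorem 1.** *Fix $\alpha,\epsilon\in(0,1)$.*

*(a) For all $n>p$, all $k$, and all $(\mu,\Sigma)$ satisfying $H_0$, the test $\varphi^*$ rejects with probability at most $\alpha$.*

*(b) Under (2), $\mathrm{Pow}(\varphi^*,1+\epsilon)\to1$.*

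*(c) Under (2), every sequence of level $\alpha$ tests of $H_0$ has $\limsup\mathrm{Pow}(\varphi,1-\epsilon)\le\alpha$.*

*(d) Under (2), every sequence of level $\alpha$ tests of $\nabla_G\le k$ has $\limsup\mathrm{Pow}(\varphi,1-\epsilon)<1$. This remains true if the level is required only at one specified network, constructed in Section B.1.*

For the tree assumption $k=1$, the boundary is $2+(1+o(1))\sqrt{2p/n}$ when $p=o(n)$. It equals $3+\sqrt3$ when $n=2p$.

### 3.2 Bounding $\lambda_1$

Parts (a) and (b) come from the following two bounds, proved in Sections A.1 to A.3.

**Theorem 2.** *The following hold for every nonsingular $\Sigma$ and every $n>p$.*

*(a) $\Pr(\underline\lambda\le\lambda_1)\ge1-\alpha$.*

*(b) For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with this property. Let $0<\beta\le\alpha$ and $\tau=\sqrt{\log(4p^2/\beta)/\nu}$. If $C_\epsilon\tau\le1$, then with probability at least $1-\beta$,*

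$$\lambda_1\le(1+C_\epsilon\tau)\,\underline\lambda+(1+\epsilon)\,\Delta(\underline\lambda).$$

In particular, $\underline\lambda-1$ is a lower confidence bound for $\nabla_G$, so all values of $k$ can be tested at once without adjustment. Part (b) needs only $n-p$ to exceed a multiple of $\log(4p^2/\beta)$.

To interpret (1), set $a=b=1$ and let $\delta$ and $\eta$ vanish. The expression becomes

$$\hat\lambda_1-\frac2{n-p}\sum_{j\ge2}\frac{\hat\lambda_1\hat\lambda_j}{\hat\lambda_1-\hat\lambda_j}.$$

This subtracts twice the second-order correction of Lawley (1956) and Anderson (1965), which Duttweiler et al. (2023b) adapted to $\Omega$. The factor two also appears in the covariance estimator of Stein (1986). The remaining terms in (1) account for the estimated diagonal and for nearly tied eigenvalues.

### 3.3 Limits on Inference

Parts (c) and (d) are proved in Appendix B. The hard null network consists of disjoint complete DAGs on $k+1$ vertices, weighted so that nearly all eigenvalues of $\Omega$ are close to $L$ or to $0$. The alternative adds a random spike, divided between these two eigenspaces in a particular proportion. For (c), further spikes that respect $H_0$ are added to both hypotheses, making them nearly indistinguishable.

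The same bound applies when there are fewer observations than variables.

**Corollary 1.** *Suppose $p\to\infty$, $k\log p=o(p)$ and $\liminf p/n\ge1$, where $n\le p$ is now allowed. For every fixed $M>0$, every sequence of level $\alpha$ tests of $H_0$ has worst-case power at most $\alpha+o(1)$ over $\{\lambda_1\ge L+M\}$.*

### 3.4 Fixed Dimension

The union bounds in (1) cost a constant factor when $p$ is fixed. A second test avoids this loss. It combines data splitting (Cox, 1975) with the usual conditional test in an exponential family (Lehmann and Romano, 2005, Chapter 4).

Take $n_1>p$ with $\nu'=n-n_1-p\ge2$. Using the first $n_1$ observations, let $v$ maximize $v^T\hat Pv/v^T\hat P_dv$, and put $B=vv^T-L\,\mathrm{dg}(vv^T)$. Let $S'$ be the matrix $S$ computed from the other observations. Put $f_B(t)=\det(S'+tB)^{\nu'/2-1}$ where $S'+tB$ is positive definite, and $f_B(t)=0$ elsewhere. If $B$ is indefinite, define

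$$\pi=\int_{-\infty}^0f_B(t)\,dt\Big/\int_{-\infty}^\infty f_B(t)\,dt.$$

Otherwise set $\pi=1$.

**Proposition 1.** *Under $H_0$, $\Pr(\pi\le\alpha)\le\alpha$.*

*Now fix $p$ and $k$, and take $n_1=\lceil n^{2/3}\rceil$. Suppose $\Omega$ converges to a nonsingular matrix whose largest eigenvalue is simple, and $\sqrt n(\lambda_1-L)\to h\in\mathbb R$. Then*

$$\Pr(\pi\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+h/\sigma\big),$$

*where $\Phi$ is the standard normal distribution function and $\sigma^2$ is the variance of the normal limit of $\sqrt n(\hat\lambda_1-\lambda_1)$.*

This is the local power of the test calibrated by that normal limit, now with a finite-sample level guarantee. One can also run $\varphi^*$ at a small fixed level $\alpha'$ and this test at level $\alpha-\alpha'$, rejecting if either does. The combination has level $\alpha$, attains the boundary of Theorem 1, and loses arbitrarily little local power in fixed dimension.

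## 4 Discussion and Future Work

Theorem 1 identifies what a test of $\lambda_1$ can achieve uniformly over Gaussian networks. It also limits what a failure to reject can show: when $p$ is a substantial fraction of $n$, some networks with $\lambda_1$ far above $k+1$ escape every valid test. Moreover, Lemma 1 has no converse, so dense networks with $\lambda_1\le k+1$ remain outside the reach of this approach.

Three questions remain. First, the proofs use normality, and we do not treat other error distributions. Second, Theorem 2 still applies when $p/n\to1$, but we have not determined the exact boundary there. Third, our proof gives a constant $C_\epsilon$ exponential in $1/\epsilon$, and (1) may be quite conservative in small samples. We have not studied it by simulation.

## Appendix A

This appendix proves the guarantees for the two tests. Both are unchanged when the variables are rescaled, so we assume $P=\Omega$.

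Let $s_1<\dots<s_p$ be the eigenvalues of $S$. The matrix $H=\nu S^{-1}$ has eigenvalues $x_j=\nu/s_j$, and $1/H_{ii}\sim\chi^2_\nu/\nu$. Since $\hat\Omega=H_d^{-1/2}HH_d^{-1/2}$, the Courant–Fischer formula gives

$$\min_iH_{ii}^{-1}\le\hat\lambda_j/x_j\le\max_iH_{ii}^{-1}\qquad\text{for all }j.\tag{3}$$

### A.1 The Level of the Test

We move the smallest eigenvalue of $S$ and compare densities. Changes of variable in an eigenvalue density are a standard tool (Johansson, 1998), and Choi et al. (2017) base exact tests on varying one singular value with the others fixed. Here the moved eigenvalue may pass its neighbors, which avoids any need for a gap. The unknown diagonal is handled through a confidence set, as in Berger and Boos (1994).

**Lemma 5.** *Put $d_j=s_j/s_1-1$. For $t\ge0$, the variable*

$$E_t=(1+t)^{\nu/2}e^{-t\lambda_1s_1/2}\prod_{j=2}^p|1-t/d_j|$$

*has expectation at most $p$.*

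**Proof:** In Lemma 2 we have $o_1^TPo_1\le\lambda_1$. Hence, wherever $s_1$ is the smallest coordinate,

$$f(s)E_t\le(1+t)f\big((1+t)s_1,s_2,\dots,s_p\big).$$

By symmetry, $\mathrm E[E_t]$ is $p$ times the integral of the left side over that region. The right side integrates to one over $(0,\infty)^p$. ∎

**Lemma 6.** *For $d,\eta>0$,*

$$-\frac1\eta\int_0^\eta\log|1-t/d|\,dt\le\frac\eta2\,g_\eta(d).$$

**Proof:** Put $u=d/\eta$. The right side is $1/(2\max\{u-1,1/3\})$. If $u\ge1$, the left side equals

$$\sum_{m\ge1}\frac{u^{-m}}{m(m+1)}\le\min\Big\{1,\frac1{2(u-1)}\Big\}.$$

If $u<1$, it equals $1+(1-u)\log\frac u{1-u}\le1+e^{-1}<3/2$. ∎

**Proof of Theorem 2(a):** Let $\eta=4m\delta$ with $m\ge1$, so that $e^{\nu\eta\delta/4}=(4p/\alpha)^m$. By Lemma 5 and Markov's inequality, the bounds

$$\frac1\eta\int_0^\eta E_t\,dt\le e^{\nu\eta\delta/4}$$

hold for all $m$ outside an event of probability at most $p\sum_{m\ge1}(\alpha/(4p))^m\le\alpha/2$. Take logarithms and apply Jensen's inequality, Lemma 6 and $\log(1+t)\ge t-t^2/2$. This gives

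$$\frac\nu2\Big(\frac\eta2-\frac{\eta^2}6\Big)-\frac{\nu\eta\lambda_1}{4x_1}-\frac\eta2\sum_{j\ge2}g_\eta(d_j)\le\frac{\nu\eta\delta}4,$$

that is,

$$\lambda_1\ge x_1\Big[1-\delta-\frac\eta3-\frac2\nu\sum_{j\ge2}g_\eta(d_j)\Big].$$

Outside a further event of probability at most $\alpha/2$, every $1/H_{ii}$ lies in $[a,b]$. Then (3) gives $x_1\ge\hat\lambda_1/b$ and $d_j\ge\hat d_j$. Since $g_\eta$ is nonincreasing, $\lambda_1$ is at least $\hat\lambda_1/b$ times each positive bracket in (1). Together with $\lambda_1\ge1$, this proves $\lambda_1\ge\underline\lambda$. ∎

### A.2 Two Inequalities for the Sample Spectrum

We use the Schur complement and interlacing method of random matrix theory (Bai and Silverstein, 2010), arranged so that no bound on $\lambda_1/\lambda_p$ is needed.

In an orthonormal eigenbasis of $\Omega$, the matrix $S$ becomes $Y^TY$. Here $Y$ has independent columns $\lambda_i^{-1/2}Z_i$ with $Z_i\sim N(0,I_{n-1})$. Delete column $i$, and let $s_{i1}\le\dots\le s_{i,p-1}$ be the squared singular values of what remains. Interlacing gives $s_j\le s_{ij}\le s_{j+1}$.

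Let $z_{ij}$ be the inner product of $Z_i$ with the corresponding left singular vector, and put $\xi_i=\|Z_i\|^2-\sum_jz_{ij}^2$. For each $i$, the $z_{ij}$ are independent standard normal variables and $\xi_i\sim\chi^2_\nu$. For $0<s<s_1$, the Schur complement formula gives

$$\big[(Y^TY-sI)^{-1}\big]_{ii}=\frac{\lambda_i}{F_i(s)},\qquad F_i(s)=\xi_i-\sum_jz_{ij}^2\frac s{s_{ij}-s}-\lambda_is>0.\tag{4}$$

Let $\tau\le1/4$ be as in Theorem 2(b). Let $\mathcal G$ be the event that, for all $i\le p$ and $m\le p-1$,

$$1-2\tau\le H_{ii}^{-1}\le1+3\tau,\qquad\xi_1\le\nu(1+3\tau),\qquad\sum_{j\le m}z_{ij}^2\ge m-2\sqrt{m\nu\tau^2}.$$

The entries $H_{ii}$ refer to the original coordinates. By Lemma 3,

$$\Pr(\mathcal G^c)\le(p^2+p+1)e^{-\nu\tau^2}\le\beta.$$

**Lemma 7.** *Let $K\ge10$ and $K\tau\le h\le1$. Put*

$$s=\frac{s_1}{1+h},\qquad x=\frac\nu s,\qquad u_j=\frac s{s_j-s},\qquad T=\frac{1-9/K}\nu\sum_{j=1}^pu_j.$$

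*On $\mathcal G$,*

$$\lambda_1\le x(1+5\tau-T)\qquad\text{and}\qquad T^2\le y/x.$$

**Proof:** On $\mathcal G$ we have $\sum_{j\le m}z_{ij}^2\ge(1-1/K)m-K\nu\tau^2$. Let $\psi$ be nonnegative and nonincreasing on $[s_1,\infty)$. Summation by parts, followed by interlacing and $\nu\tau^2\ge1$, gives

$$\begin{aligned}\sum_jz_{ij}^2\psi(s_{ij})&\ge(1-1/K)\sum_j\psi(s_{ij})-K\nu\tau^2\psi(s_{i1})\\&\ge(1-1/K)\sum_{j=1}^p\psi(s_j)-2K\nu\tau^2\psi(s_1).\end{aligned}\tag{5}$$

This holds for all such $\psi$ at once, so $\psi$ may depend on the data.

Put $M=\sum_ju_j$. Apply (5) with $\psi(t)=s/(t-s)$, for which $\psi(s_1)=1/h\le1/(K\tau)$. Since $F_1(s)>0$,

$$\lambda_1s\le\nu(1+3\tau)-(1-1/K)M+2\nu\tau.$$

This proves the first inequality.

For the second, it suffices to show $(1-9/K)M^2\le ps$, because $ps/\nu^2=y/x$. Put $Q=\sum_ju_j(1+u_j)$.

Suppose first that $Q\le\nu/2$. On $\mathcal G$ we have $\mathrm{tr}\,H\le2p$, so the Cauchy–Schwarz inequality gives

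$$M^2\le Q\sum_j\frac{u_j}{1+u_j}=\frac{Qs\,\mathrm{tr}\,H}\nu\le ps.$$

Suppose instead that $Q>\nu/2$. Apply (5) with $\psi(t)=st/(t-s)^2$, for which $\psi(s_j)=u_j(1+u_j)$ and $\psi(s_1)\le2/(K\tau)^2$. For every $i$,

$$-sF_i'(s)\ge(1-1/K)Q-4\nu/K\ge(1-9/K)Q.$$

Summing (4) over $i$ gives $\sum_j(s_j-s)^{-1}=\sum_i\lambda_i/F_i(s)$. Differentiating this identity, we obtain

$$Q\ge\sum_ju_j^2=\sum_i\frac{\lambda_is\,(-sF_i'(s))}{F_i(s)^2}\ge(1-9/K)\,Q\sum_i\frac{\lambda_is}{F_i(s)^2}.$$

Finally, since $\sum_i\lambda_i=p$,

$$M^2=\Big(\sum_i\frac{\lambda_is}{F_i(s)}\Big)^2\le ps\sum_i\frac{\lambda_is}{F_i(s)^2}\le\frac{ps}{1-9/K}.\qquad∎$$

### A.3 The Power of the Test

**Proof of Theorem 2(b):** Choose an integer $K\ge50$ such that $\kappa=1+61/K$ satisfies $\kappa(2\kappa^2-1)\le1+\epsilon$. Below, $C$ denotes constants depending only on $K$. We assume $\tau$ is smaller than a constant depending only on $K$, which a large $C_\epsilon$ ensures.

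Since $\delta\le\tau$, the grid in (1) contains a point $h\in[K\tau,2K\tau]$. We may assume $2h\le1/K$. Work on $\mathcal G$, with the notation of Lemma 7.

Lemma 3 gives $a\ge1-2\tau$ and $b\le1+3\tau$. Hence, by (3),

$$\frac{\hat\lambda_1}b\ge(1-5\tau)x_1\ge(1-2h)x,\qquad1+\hat d_j\ge(1-5\tau)^2\frac{s_j}{s_1}\ge(1-2h)\Big(1+\frac1{u_j}\Big).\tag{6}$$

Put $D_j=(1-2h)/u_j$. For $\eta\ge h$ we have $\hat d_j-\eta\ge D_j-3\eta$, so

$$D_j\,g_\eta(\hat d_j)\le\begin{cases}1+6\eta/D_j,&\eta<D_j/6,\\3D_j/\eta,&\eta\ge D_j/6.\end{cases}$$

Sum this over the $K$ grid points $\eta=h,2h,4h,\dots,2^{K-1}h$. The two geometric series contribute at most $2$ and $36$, so the sum is at most $K+38$. Dividing by $D_j$ and summing over $j$, we find that one of these grid points satisfies

$$\frac1\nu\sum_{j\ge2}g_\eta(\hat d_j)\le\frac{1+38/K}{(1-2h)(1-9/K)}\,T\le(1+60/K)\,T.$$

This point has $\eta\le C\tau$. Put $w=xT$. From (1), (6) and $\underline\lambda>0$,

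$$\underline\lambda\ge(1-C\tau)x-2(1+60/K)w.$$

For small $\tau$ it follows that

$$x\le(1+C\tau)\underline\lambda+2\kappa w\le\kappa(\underline\lambda+2w).\tag{7}$$

The second inequality of Lemma 7 now gives $w^2\le yx\le\kappa y(\underline\lambda+2w)$. Solving the quadratic,

$$w\le\kappa y+\sqrt{\kappa^2y^2+\kappa y\underline\lambda}\le\kappa\Delta(\underline\lambda).$$

The first inequality of Lemma 7, with (7) and $1+5\tau\le\kappa$, gives

$$\lambda_1\le(1+5\tau)x-w\le(1+C\tau)\underline\lambda+(2\kappa^2-1)w.$$

The last term is at most $(1+\epsilon)\Delta(\underline\lambda)$ by the choice of $K$. ∎

**Proof of Theorem 1(a) and (b):** Part (a) follows from Theorem 2(a).

For (b), apply Theorem 2(b) with $\epsilon/2$ and $\beta=\min\{\alpha,1/p\}$. Under (2) we have $\tau\to0$. Also $\Delta(L)\ge\sqrt{Lp/\nu}$, so

$$L\tau/\Delta(L)\le\sqrt{L\log(4p^2/\beta)/p}\to0.$$

Thus, outside an event of probability at most $\beta$, the inequality $\underline\lambda\le L$ implies $\lambda_1\le L+(1+\epsilon/2+o(1))\Delta(L)$, uniformly in $\Sigma$. For large $p$ this is incompatible with $\lambda_1\ge L+(1+\epsilon)\Delta(L)$. ∎

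### A.4 The Test in Fixed Dimension

**Proof of Proposition 1:** Under $H_0$, $\mathrm{tr}(PB)=v^TPv-Lv^TP_dv\le0$. Condition on $v$, with $B$ indefinite, and on the component of $S'$ orthogonal to $B$ in the trace inner product. By Lemma 2, the remaining coordinate $t$ of $S'$ has a density on a bounded interval proportional to

$$\det(S')^{\nu'/2-1}e^{-t\,\mathrm{tr}(PB)/2}.$$

The statistic $\pi$ is the distribution function obtained by omitting the exponential factor, evaluated at the observed coordinate. That factor is nondecreasing in $t$, so $\pi$ is stochastically at least as large as a uniform variable.

For the power, let $\Omega_*$ be the limit of $\Omega$ and let $\omega$ be its leading unit eigenvector. The gradient of $P\mapsto\lambda_1$ at $\Omega_*$ is $B_*=\omega\omega^T-L\,\mathrm{dg}(\omega\omega^T)$, so the delta method gives $\sigma^2=2\,\mathrm{tr}[(\Omega_*B_*)^2]$. The matrix $B_*$ is indefinite, because $B_*\ne0$ and $\mathrm{tr}(\Omega_*B_*)=0$.

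Normalize $v$ to unit length, which does not change $\pi$. Then $v$ is within $O_P(n_1^{-1/2})$ of a leading unit eigenvector of $\Omega$. Hence $B\to B_*$ in probability and $\mathrm{tr}(\Omega B)=\lambda_1-L+O_P(1/n_1)$. With $H'=\nu'S'^{-1}$, it follows that $Z=\sqrt{\nu'}\,\mathrm{tr}(H'B)$ converges in law to $N(h,\sigma^2)$.

Uniformly for bounded $u$,

$$\log\frac{f_B(u\sqrt{\nu'})}{f_B(0)}=\Big(\frac{\nu'}2-1\Big)\log\det\Big(I+\frac{uH'B}{\sqrt{\nu'}}\Big)=\frac{uZ}2-\frac{u^2\sigma^2}8+o_P(1).$$

The left side is concave in $u$, so this expansion also gives exponential bounds on the tails of both integrals defining $\pi$. Therefore $\pi=\Phi(-Z/\sigma)+o_P(1)$, which gives the stated limit. ∎

## Appendix B

This appendix proves the lower bounds, assuming (2). We construct priors on $\Sigma$, compare their likelihood ratios with a Gaussian shift model, and then choose two priors with nearly equal shifts.

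The limiting covariance below is the one found by Onatski et al. (2014) for isotropic positive spikes with $p/n$ tending to a positive constant. We need non-isotropic spikes of both signs, and must allow $p/n\to0$, so we give a separate argument. It starts from the second moment calculation used by Perry et al. (2018). The choice of priors is a form of moment matching, as in Lepski et al. (1999).

### B.1 The Null Network and Its Perturbations

Put $q_1=\lfloor p/L\rfloor$, $q_2=kq_1$, $\gamma_i=q_i/n$, and

$$\theta_1=\sqrt{\gamma_1(1-\gamma_2)},\qquad\theta_2=\gamma_2,\qquad\theta=\theta_1+\theta_2,\qquad\zeta=\theta_1\sqrt{(\log p)/q_1}.$$

Then $\zeta=o(\theta_1)$ and

$$\theta_1^2/\gamma_1+\theta_2^2/\gamma_2=1.\tag{8}$$

By the Cauchy–Schwarz inequality, $\theta\le\sqrt{p/n}\le\bar\theta$ eventually, for a constant $\bar\theta<1$. With $y'=Lq_1/(n-Lq_1)$, which satisfies $y'/y\to1$,

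$$\frac{L\theta_1}{1-\theta}=\frac{L\sqrt{\gamma_1}}{\sqrt{1-\gamma_2}-\sqrt{\gamma_1}}=y'+\sqrt{y'(y'+L)}=(1+o(1))\Delta(L).\tag{9}$$

Let $\Omega_0$ be block diagonal, with $q_1$ blocks $\zeta I_L+(1-\zeta)\mathbf 1\mathbf 1^T$ and an identity block on any remaining coordinates. It has unit diagonal. Regression within blocks shows that $N(0,\Omega_0^{-1})$ is a linear BN with $\nabla_G\le k$. This is the network in Theorem 1(d), and $\mathrm E_0$ denotes expectation under it.

The $q_1$ blocks contribute the eigenvalue $L-k\zeta$ on a subspace $\mathcal U_1$ of dimension $q_1$, and the eigenvalue $\zeta$ on a subspace $\mathcal U_2$ of dimension $q_2$. For fixed $r$, let $U_1,U_2$ be independent $p\times r$ matrices whose columns are uniformly random orthonormal frames in $\mathcal U_1,\mathcal U_2$. Put

$$V=\sqrt{\theta_1}\,U_1+\sqrt{\theta_2}\,U_2,\qquad\text{so that }V^TV=\theta I_r.$$

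For fixed $c\in(-1,1)^r$, define the prior $\Pi_c$ by $\mu=0$ and

$$P=\Omega_0^{1/2}(I+N)\Omega_0^{1/2},\qquad N=V\,\mathrm{diag}\Big(\frac{c_j}{1-\theta c_j}\Big)V^T.$$

The matrix $I+N=(I-V\mathrm{diag}(c)V^T)^{-1}$ is positive definite. Appending zeros to $c$ does not change $\Pi_c$, so finitely many vectors can always be given a common length.

**Lemma 8.** *Put $c_*=1-\epsilon(1-\bar\theta)/2$. With $\Pi_c$-probability tending to one:*

*(i) $\lambda_1\le L$, if every $c_j\le0$;*

*(ii) $\lambda_1\ge L+(1-\epsilon)\Delta(L)$, if $c_1=c_*$.*

**Proof:** The $i$th column $w_i$ of $\Omega_0^{1/2}$ is a unit vector, and $|P_{ii}-1|\le\|V^Tw_i\|^2/(1-\bar\theta)$. A uniform unit vector $u$ in a $q$-dimensional subspace satisfies $\Pr(|u^Tw_i|>t)\le2e^{-qt^2/2}$. Also $\theta_2/q_2=1/n\le\theta_1/q_1$. A union bound therefore gives

$$\max_i|P_{ii}-1|=O_P(\theta_1\log p/q_1)=o_P(\zeta).$$

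Assume this maximum is at most $\zeta/2$.

In case (i), $P\preceq\Omega_0$. Hence $\lambda_1\le(L-k\zeta)/(1-\zeta/2)\le L$, since $k\ge L/2$.

In case (ii), let $u$ be the first column of $U_1$. Then

$$\lambda_1\ge\frac{u^TPu}{u^TP_du}\ge\frac{L-k\zeta}{1+\zeta/2}\Big(1+\frac{c_*\theta_1}{1-c_*\theta}\Big)=L+\frac{Lc_*\theta_1}{1-c_*\theta}-o(L\theta_1).$$

The claim follows from (9) and

$$\frac{c_*(1-\theta)}{1-c_*\theta}=1-\frac{1-c_*}{1-c_*\theta}\ge1-\frac\epsilon2.\qquad∎$$

### B.2 Moments of the Likelihood Ratios

**Lemma 9.** *Let $V_1,\dots,V_m$ be independent copies of $V$, and put $R_{ll'}=V_l^TV_{l'}$. The matrices $\sqrt nR_{ll'}$, $l<l'$, converge jointly in law to independent matrices with independent $N(0,1)$ entries. Moreover, for $0<\kappa<1$,*

$$\limsup\mathrm E\big[\det(I-R_{12}^TR_{12})^{-\kappa n/2}\big]<\infty.$$

**Proof:** Write $R_{ll'}=\theta_1R_{ll'}^{(1)}+\theta_2R_{ll'}^{(2)}$, where $R^{(i)}_{ll'}$ is the matrix of inner products of the two frames in $\mathcal U_i$. A uniform frame can be represented as $\Gamma(\Gamma^T\Gamma)^{-1/2}$, with $\Gamma$ a standard Gaussian $q_i\times r$ matrix. The law of large numbers and the central limit theorem then give the asserted limit for the family $\sqrt{q_i}R^{(i)}_{ll'}$. The two families are independent, and $\sqrt nR_{ll'}$ combines them with weights $\theta_i/\sqrt{\gamma_i}$. The first claim follows from (8).

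For the second claim, drop the subscripts. By (8) and the Cauchy–Schwarz inequality, $R^TR\preceq\sum_i\gamma_iR^{(i)T}R^{(i)}$. Since $\gamma_1+\gamma_2\le1$, concavity of $\log\det$ gives

$$\det(I-R^TR)^{-\kappa n/2}\le\prod_{i=1}^2\det(I-R^{(i)T}R^{(i)})^{-\kappa q_i/2}.$$

Let $J(t)=\int_{\|R\|<1}\det(I-R^TR)^t\,dR$. Rescaling by $\sqrt t$ and using $\det(I-R^TR)\le e^{-\|R\|_F^2}$, dominated convergence shows that $t^{r^2/2}J(t)$ has a finite positive limit as $t\to\infty$. By Lemma 4, the $i$th factor above has expectation

$$\frac{J\big(((1-\kappa)q_i-2r-1)/2\big)}{J\big((q_i-2r-1)/2\big)}\to(1-\kappa)^{-r^2/2}.$$

The two factors are independent, which completes the proof. ∎

Let $\Lambda_c$ be the likelihood ratio of the sample under the $\Pi_c$-mixture with respect to the null network. Let $W_1,W_2,\dots$ be independent standard normal variables, and define

$$\phi_j(c)=\frac1{\sqrt{2j}}\sum_ic_i^j,\qquad\Lambda_c^\infty=\exp\Big(\sum_{j\ge1}\phi_j(c)W_j-\frac12\|\phi(c)\|^2\Big).$$

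Here $\phi(c)\in\ell^2$, and $\langle\phi(c),\phi(c')\rangle=-\frac12\sum_{i,j}\log(1-c_ic_j')$.

**Lemma 10.** *Fix $c^{(1)},\dots,c^{(m)}$. Suppose that $m\le2$, or that all their entries are at most $1/(2m)$ in absolute value. Then*

$$\mathrm E_0\prod_l\Lambda_{c^{(l)}}\to\mathrm E\prod_l\Lambda^\infty_{c^{(l)}}.$$

**Proof:** The case $m=1$ is immediate. Otherwise, build $N_l$ from $c^{(l)}$ and $V_l$. In either case $N_l\succ-I/m$, so $I+\sum_lN_l$ is positive definite.

Let $\mathcal C$ be the diagonal matrix listing $c^{(1)},\dots,c^{(m)}$. Let $\mathcal R$ have off-diagonal blocks $R_{ll'}$ and zero diagonal blocks. Gaussian integration gives

$$\mathrm E_0\prod_l\Lambda_{c^{(l)}}=\mathrm E\Big[\Big(\frac{\prod_l\det(I+N_l)}{\det(I+\sum_lN_l)}\Big)^{n/2}\Big]=\mathrm E\big[\det(I+\mathcal C\mathcal R)^{-n/2}\big].\tag{10}$$

For the last equality, put $\mathcal D=\mathcal C(I-\theta\mathcal C)^{-1}$. By Sylvester's identity, the numerator is $\det(I+\theta\mathcal D)$ and the denominator is $\det(I+\theta\mathcal D+\mathcal D\mathcal R)$. Also $(I+\theta\mathcal D)^{-1}\mathcal D=\mathcal C$.

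Since $\mathrm{tr}(\mathcal C\mathcal R)=0$ and $\mathcal R=O_P(n^{-1/2})$, the logarithm of the last integrand in (10) is

$$\frac12\sum_{l<l'}\sum_{i,j}c_i^{(l)}c_j^{(l')}\,n(R_{ll'})_{ij}^2+o_P(1).$$

By Lemma 9, the integrand converges in law to a variable with mean

$$\prod_{l<l'}\prod_{i,j}\big(1-c_i^{(l)}c_j^{(l')}\big)^{-1/2}=\mathrm E\prod_l\Lambda^\infty_{c^{(l)}}.$$

It remains to check uniform integrability.

If $m=2$, the determinant is $\det(I-M)$, where $M=\mathrm{diag}(c^{(1)})R_{12}\,\mathrm{diag}(c^{(2)})R_{12}^T$. Let $\kappa\in(0,1)$ bound all entries of $c^{(1)}$ and $c^{(2)}$ in absolute value. Hölder's inequality for Schatten norms gives $|\mathrm{tr}\,M^j|\le\kappa^2\,\mathrm{tr}[(R_{12}^TR_{12})^j]$ for $j\ge1$. Summing the logarithmic series, the integrand is at most $\det(I-R_{12}^TR_{12})^{-\kappa^2n/2}$. This is bounded in $L^{1/\kappa}$ by Lemma 9.

In the other case, $\|\mathcal C\mathcal R\|\le1/2$, and the logarithmic series gives

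$$-\log\det(I+\mathcal C\mathcal R)\le\|\mathcal C\mathcal R\|_F^2\le\frac1{4m^2}\sum_{l\ne l'}\|R_{ll'}\|_F^2.$$

By convexity of the exponential, the squared integrand has expectation at most

$$\mathrm E\,e^{n\|R_{12}\|_F^2/4}\le\mathrm E\big[\det(I-R_{12}^TR_{12})^{-n/4}\big],$$

which is bounded by Lemma 9. ∎

### B.3 Comparison with the Gaussian Shift

Second moments alone do not suffice for Theorem 1(c), because the shifts we compare may be close to each other but far from zero. The next lemma gives a comparison in $L^1$.

**Lemma 11.** *For any fixed finite linear combination,*

$$\limsup\mathrm E_0\Big|\sum_lt_l\Lambda_{c^{(l)}}\Big|\le\mathrm E\Big|\sum_lt_l\Lambda^\infty_{c^{(l)}}\Big|.$$

**Proof:** For $m\ge2$, let $\mathcal S_m$ be the span of the $\Lambda_c^\infty$ over vectors $c$ of any length with entries in $[-1/(2m),1/(2m)]$. We first show that $\mathcal S_m$ is dense in the space $L^m$ of functions of $(W_j)$.

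Suppose $\Psi\in L^{m/(m-1)}$ annihilates $\mathcal S_m$. For each such $c$ and $|t|\le1$, using the vector $tc$ gives

$$\mathrm E\Big[\Psi\exp\Big(\sum_jt^j\phi_j(c)W_j\Big)\Big]=0.$$

We may expand in powers of $t$, since $\exp(\sum_j|\phi_j(c)W_j|)$ has moments of all orders. The coefficient of $t^d$ is a sum, over partitions $(j_1,\dots,j_s)$ of $d$, of positive constants times

$$\mathrm E[\Psi W_{j_1}\cdots W_{j_s}]\;\phi_{j_1}(c)\cdots\phi_{j_s}(c).$$

These products of power sums are linearly independent polynomials in $c$ when $c$ has at least $d$ entries. So $\Psi$ annihilates every polynomial in the $W_j$. Polynomials are dense in $L^m$, hence $\Psi=0$. Density of $\mathcal S_m$ follows from the Hahn–Banach theorem.

Now write $F_n$ and $F$ for the two sums in the statement, and let $\rho>0$. Choose a variable $F'$, bounded by some $M>0$, with $\|F-F'\|_{L^2}\le\rho$. Choose a polynomial $Q$ with $Q(t)\ge|t|$ on $\mathbb R$ and $Q(t)\le|t|+\rho$ on $[-M,M]$. To obtain one, approximate $|t|+\rho/2$ within $\rho/4$ on $[-3M,3M]$ and add a sufficiently high even power of $t/(2M)$.

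Let $m$ be the degree of $Q$. By density there is $\tilde F\in\mathcal S_m$ with $\|\tilde F-F'\|_{L^2}\le\rho$ and $\mathrm EQ(\tilde F)\le\mathrm EQ(F')+\rho$. Let $\tilde F_n$ be the same linear combination of the $\Lambda_c$. Lemma 10 gives

$$\mathrm E_0(F_n-\tilde F_n)^2\to\mathrm E(F-\tilde F)^2\le4\rho^2,\qquad\mathrm E_0Q(\tilde F_n)\to\mathrm EQ(\tilde F)\le\mathrm E|F|+3\rho.$$

Since $|F_n|\le|F_n-\tilde F_n|+Q(\tilde F_n)$, we get $\limsup\mathrm E_0|F_n|\le\mathrm E|F|+5\rho$. Let $\rho\to0$. ∎

**Lemma 12.** *The differences $\phi(c')-\phi(c)$, where $c$ and $c'$ are finite vectors with entries in $(-1,0)$, are dense in $\ell^2$.*

**Proof:** Concatenating vectors adds their images under $\phi$, so the closure of these differences is an additive group. For a scalar $z\in(-1,0)$ and any real $t$, it contains

$$\lim_{m\to\infty}m\big(\phi(z+t/m)-\phi(z)\big)=t\,\phi'(z).$$

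It therefore contains the closed linear span of the vectors $\phi'(z)=(\sqrt{j/2}\,z^{j-1})_{j\ge1}$. If $u\in\ell^2$ is orthogonal to all of them, the power series $\sum_ju_j\sqrt j\,z^{j-1}$ vanishes on $(-1,0)$. Thus $u=0$. ∎

### B.4 The Lower Bounds

**Proof of Theorem 1(c):** Let $\rho>0$. By Lemma 12 there are vectors $c,c'$ with negative entries such that $c''=(c_*,c)$ satisfies $\|\phi(c'')-\phi(c')\|\le\rho$. Pinsker's inequality for the two Gaussian shifts gives $\mathrm E|\Lambda^\infty_{c''}-\Lambda^\infty_{c'}|\le\rho$. By Lemma 8(ii), Lemma 11 and Lemma 8(i), in that order,

$$\mathrm{Pow}(\varphi,1-\epsilon)\le\mathrm E_0[\varphi\Lambda_{c''}]+o(1)\le\mathrm E_0[\varphi\Lambda_{c'}]+\rho+o(1)\le\alpha+\rho+o(1).$$

Let $\rho\to0$. ∎

**Proof of Theorem 1(d):** Assume only that $\mathrm E_0[\varphi]\le\alpha$. For $t>0$, Lemma 8(ii) gives

$$\mathrm{Pow}(\varphi,1-\epsilon)\le\mathrm E_0[\varphi\Lambda_{c_*}]+o(1)\le t\alpha+\mathrm E_0(\Lambda_{c_*}-t)_++o(1).$$

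Use $z_+=(z+|z|)/2$, and apply Lemma 11 to $\Lambda_{c_*}-t\Lambda_0$, where $\Lambda_0=1$. This gives

$$\limsup\mathrm{Pow}(\varphi,1-\epsilon)\le t\alpha+\mathrm E(\Lambda^\infty_{c_*}-t)_+=1-t\big(\mathrm E\min\{\Lambda^\infty_{c_*}/t,1\}-\alpha\big).$$

Since $\Lambda_{c_*}^\infty>0$, the last expectation tends to one as $t\to0$. The bound is therefore less than one for small $t$. ∎

**Proof of Corollary 1:** Eventually $n\le n'=\lceil(1+1/M)p\rceil$, and a test using $n$ observations is also a test using $n'$. For the sample size $n'$, condition (2) holds, $y\to M$ and $\Delta(L)\ge2y$. Apply Theorem 1(c) with $\epsilon=1/4$. ∎
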